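# The sharp modulus of continuity of the iterative proportional fitting limit

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much the limit matrix of the iterative proportional fitting procedure (IPF procedure) can change when the marginals change. Consider positive $k\times\ell$ matrices, $k,\ell\ge2$, with cross ratios at most $\kappa$, and probability marginals whose total variation distances add up to at most $\eta\le1$. Up to absolute constants, the largest possible $L_1$-change of the limit matrix is
$$\min\Big\{1,\ \min\{k,\ell\}\,\eta,\ \sqrt{\eta\log(1+\kappa^{1/3}\eta)}\Big\}.$$
In particular, the best dimension-free Lipschitz constant has order $\kappa^{1/6}$, which improves a recent bound of order $\kappa^2$. The dimension-free estimate extends to entropic optimal transport with bounded costs. For nonnegative matrices and arbitrary positive marginals, we characterize the convergent sequences of inputs along which the even-step IPF limit is continuous. This answers the questions left open by Gietl and Reffel.

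**Keywords** Iterative proportional fitting · Modulus of continuity · Cross ratio · f-projection · Entropic optimal transport

**Mathematics Subject Classification** 62H17 · 62B10 · 49Q22 · 90C31

## 1 Introduction

The IPF procedure rescales the rows and the columns of a nonnegative matrix $A$ in turn, aiming at row sums $r$ and column sums $c$. Since these marginals are usually estimated, one needs to know how far an error in them can move the limit matrix.

Gietl and Reffel [8] prove that f-projections on a fixed compact convex set are continuous, under strict convexity and support conditions. They deduce that the IPF limit is continuous in $A$. Their Theorem 4.2 gives continuity in the whole triple $(A,c,r)$, provided that $A$ is connected, the limit is a diagonal scaling of $A$, the zero pattern stays fixed, and the two marginals keep equal totals. They ask whether such restrictions can be lifted, and what happens when the procedure diverges.

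Later work gives rates for positive matrices and kernels. We express them in terms of the largest cross ratio
$$\kappa(A):=\max_{i,i',j,j'}\frac{a_{ij}\,a_{i'j'}}{a_{ij'}\,a_{i'j}}$$
and of the distance $\eta$ between two pairs of probability marginals. Deligiannidis, De Bortoli and Doucet [5] prove Lipschitz stability in a Wasserstein metric. In total variation, the results of Eckstein and Nutz [7, Theorem 3.11 and Remark 3.14] give a bound of order $\sqrt{\eta(1+\log\kappa)}$. Duan, Lyu and Powell [6, Theorem 2.2] prove a square-root bound in Hellinger distance. Buet-Golfouse et al. [4, Proposition 5] obtain a total variation bound of order $\kappa^2\eta$. Our main result is that the correct dimension-free order, for $\eta\le1$, is
$$\min\Big\{1,\sqrt{\eta\log(1+\kappa^{1/3}\eta)}\Big\}.$$

Section 2 records a cut inequality and applies it to f-projections with varying marginals. Section 3 proves the main result, with matching upper and lower bounds in the size, the cross ratio and the perturbation. Section 4 admits zero entries and infeasible marginals, and finds all points of continuity of the even-step limit. Section 5 lists remaining questions.

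Throughout, $i$ indexes the $k$ rows, $j$ indexes the $\ell$ columns, and $d:=\min\{k,\ell\}$. A subscript $+$ or a set subscript stands for the corresponding sum. We write $B\ll A$ if $a_{ij}=0$ implies $b_{ij}=0$, and $\|\cdot\|_1$ for the entrywise $L_1$-norm. A *scaling* of $A$ is a matrix $((\rho_i a_{ij}\sigma_j))$ with all $\rho_i,\sigma_j>0$. The distance between the marginals of two matrices is
$$\eta(B,B'):=\frac12\Big(\sum_i|b'_{i+}-b_{i+}|+\sum_j|b'_{+j}-b_{+j}|\Big).$$

## 2 f-projections with varying marginals

The arguments of this section are familiar from network flows. The cut identity below is standard for electrical flows, and the exchange along a cycle is the basic device in the sensitivity analysis of Granot and Veinott [9].

Real numbers $x_i,y_j$ are called *levels* for a pair of matrices $B,B'$ if
$$(b'_{ij}-b_{ij})(x_i-y_j)>0\quad\text{whenever } b'_{ij}\ne b_{ij}.$$
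To the entry $(i,j)$ we then attach a *weight* and an *interval*,
$$w_{ij}:=|b'_{ij}-b_{ij}|,\qquad E_{ij}:=\big[\min\{x_i,y_j\},\ \max\{x_i,y_j\}\big).$$

**Lemma 2.1** (Cut inequality). *If the pair $B,B'$ has levels, then*
$$\sum_{(i,j):\,t\in E_{ij}}w_{ij}\le\eta(B,B')\quad\text{for all } t\in\mathbb R,\tag{2.1}$$
*and $\|B'-B\|_1\le2d\,\eta(B,B')$.*

*Proof.* Put $I=\{i\mid x_i>t\}$ and $J=\{j\mid y_j>t\}$. In the expression
$$\sum_{i\in I}(b'_{i+}-b_{i+})-\sum_{j\in J}(b'_{+j}-b_{+j})$$
the entries of $I\times J$ cancel, and the left side of (2.1) remains. The $k+\ell$ numbers $b'_{i+}-b_{i+}$ and $-(b'_{+j}-b_{+j})$ have sum zero, and their absolute values have sum $2\eta(B,B')$. Hence each partial sum is at most $\eta(B,B')$, which gives (2.1).

For sufficiently small $\gamma>0$, every nonempty $E_{ij}$ contains $x_i$ or $x_i-\gamma$. Summing (2.1) over these $2k$ points yields $\|B'-B\|_1\le2k\,\eta(B,B')$. The same argument works for the columns. □

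Let $f:[0,\infty)\to\mathbb R$ be continuous and strictly convex. Let $\mathcal M_A(c,r)$ be the set of nonnegative matrices $B\ll A$ with column sums $c$ and row sums $r$. If this set is nonempty, then
$$D_f(B\mid A):=\sum_{a_{ij}>0}a_{ij}\,f(b_{ij}/a_{ij})$$
has a unique minimizer on it, the *f-projection* $P_f(A,c,r)$. For $f(x)=x\log x$ it is called the *I-projection*.

**Theorem 2.2** (Stability of f-projections). *Let $f$ be as above, and assume that the projections named below exist.*

*(i) The matrices $B=P_f(A,c,r)$ and $B'=P_f(A,c',r')$ satisfy $\|B'-B\|_1\le2d\,\eta(B,B')$.*

*(ii) If $f(x)/x\to\infty$ as $x\to\infty$ and $(A^n,c^n,r^n)\to(A,c,r)$, then $P_f(A^n,c^n,r^n)\to P_f(A,c,r)$.*

*Proof.* (i) Draw an arc from row $i$ to column $j$ if $b'_{ij}>b_{ij}$, and the opposite arc if $b'_{ij}<b_{ij}$. Suppose there is a simple directed cycle. Let $Z$ be the matrix that equals the sign of $B'-B$ on the cycle and vanishes elsewhere. All its row and column sums are zero. For small $\gamma>0$ we therefore have $B+\gamma Z\in\mathcal M_A(c,r)$ and $B'-\gamma Z\in\mathcal M_A(c',r')$.

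On the cycle, corresponding entries have moved towards each other while keeping their sum. Strict convexity gives
$$D_f(B+\gamma Z\mid A)+D_f(B'-\gamma Z\mid A)<D_f(B\mid A)+D_f(B'\mid A),$$
which contradicts minimality. So the graph is acyclic. Any numbering of its vertices that decreases strictly along the arcs provides levels, and Lemma 2.1 applies.

(ii) For large $n$ we have $A\ll A^n$, so $P_f(A^n,c,r)$ exists. By (i), its distance from $P_f(A^n,c^n,r^n)$ tends to zero.

Now use [8, Theorem 2.4]: for strictly convex $f$ with $f(x)/x\to\infty$, the f-projection on a fixed compact convex set is continuous at $A$, provided the set contains a matrix dominated by $A$. There the divergence of a matrix that is not dominated is infinite. Applied to the set of all nonnegative matrices with marginals $c$ and $r$, this gives $P_f(A^n,c,r)\to P_f(A,c,r)$. □

## 3 Positive fitting problems with varying marginals

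In this section $A$ is positive, and $c,r$ are positive probability vectors. It is classical that exactly one scaling of $A$ has these marginals. This scaling is both the IPF limit and the I-projection (see [8, Section 3]), and we denote it by $B^*(A,c,r)$. Define the modulus of continuity
$$\omega(k,\ell,\kappa,\eta):=\sup\|B^*(A,c',r')-B^*(A,c,r)\|_1 .$$
The supremum runs over all positive $k\times\ell$ matrices with $\kappa(A)\le\kappa$ and all positive probability marginals with $\frac12(\|c'-c\|_1+\|r'-r\|_1)\le\eta$.

**Theorem 3.1** (Sharp modulus of continuity). *Let $k,\ell\ge2$, $\kappa\ge1$ and $0<\eta\le1$, and put*
$$\Phi:=\min\Big\{1,\ d\eta,\ \sqrt{\eta\log(1+\kappa^{1/3}\eta)}\Big\}.$$
*Then*
$$\tfrac16\,\Phi\le\omega(k,\ell,\kappa,\eta)\le30\,\Phi.\tag{3.1}$$
*In particular, the best Lipschitz constant valid for all positive $k\times\ell$ matrices with $\kappa(A)\le\kappa$ lies between $\frac16\min\{d,\kappa^{1/6}\}$ and $30\min\{d,\kappa^{1/6}\}$.*

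The upper bound rests on the next lemma. If two scalings differ by much more than their marginals do, then many disjoint ranges of levels must carry weight. The bound on cross ratios forces weight between any two of these ranges, and the cut inequality limits how much of that weight there can be.

**Lemma 3.2** (Dimension-free bound). *Let $A$ be positive with $\kappa(A)\le\kappa$. Let $B,B'$ be scalings of $A$ with $b_{++}=b'_{++}=1$, and put $\eta=\eta(B,B')$. Then*
$$\|B'-B\|_1\le12\,\eta+15\sqrt{\eta\log(1+\kappa^{1/3}\eta)}.\tag{3.2}$$

*Proof.* Write $b'_{ij}=b_{ij}x_i/y_j$ with $x_i,y_j>0$. These numbers are levels for the pair. Moreover,
$$w_{ij}=h_{ij}\,|x_i-y_j|,\qquad\text{where } h_{ij}:=b_{ij}/y_j.$$
The matrix $((h_{ij}))$ is a scaling of $A$, so its cross ratios are at most $\kappa$. For sets $T,T'\subseteq(0,\infty)$ put
$$W(T,T'):=\sum_{i:\,x_i\in T}\ \sum_{j:\,y_j\in T'}w_{ij}.$$

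If $\eta=0$, then $B=B'$ by Lemma 2.1. Otherwise let
$$m:=\big\lfloor\|B'-B\|_1/(12\eta)\big\rfloor.$$
The claim is clear for $m=0$, so assume $m\ge1$. Steps I to IV prove
$$4m^6e^{2m^2\eta}\le\kappa,\tag{3.3}$$
and step V deduces (3.2).

**I.** We construct $4m$ consecutive cells, each containing weight at least $\eta$. Put $t_0=0$. Given $t_{p-1}$, let $t_p>t_{p-1}$ be the smallest number for which the cell $T_p:=(t_{p-1},t_p]$ satisfies
$$W(T_p,T_p)\ge\eta.\tag{3.4}$$
Stop if there is no such number. Each $t_p$ with $p\ge1$ is one of the finitely many levels, so the construction ends with some $t_n$.

Consider the entries of positive weight whose interval has its left endpoint in $[t_{p-1},t_p)$. They fall into three classes.

- The left endpoint is $t_{p-1}$. These entries have total weight at most $\eta$, by (2.1).
- Both endpoints lie in $(t_{p-1},t_p)$. These have total weight less than $\eta$, by the minimality of $t_p$.
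- The remaining intervals all contain a common point slightly below $t_p$. Their total weight is at most $\eta$, by (2.1).

In the same way, the entries with left endpoint at least $t_n$ have total weight less than $2\eta$. Thus $12m\eta\le\|B'-B\|_1<3(n+1)\eta$, and so $n\ge4m$.

**II.** We bound the weight between two separated cells from below. For intervals $T,T'$ with endpoints $u<v$ and $u'<v'$, where $v<u'$, define
$$L(T,T'):=\int_T\int_{T'}\frac{\mathrm dt\,\mathrm ds}{(t-s)^2}=\log\frac{(u'-u)(v'-v)}{(u'-v)(v'-u)}.$$
This is the Liouville measure of hyperbolic geometry (see Bonahon [3]). It is additive and monotone in each argument. Ptolemy's identity
$$(u'-u)(v'-v)=(u'-v)(v'-u)+(v-u)(v'-u')\tag{3.5}$$
gives
$$e^{L(T,T')}-1=\frac{(v-u)(v'-u')}{(u'-v)(v'-u)}.\tag{3.6}$$

Let $q\ge p+2$ and $L_{pq}:=L(T_p,T_q)$. We claim that
$$w_{ij}\,w_{i'j'}\le\kappa\,(e^{L_{pq}}-1)\,w_{ij'}\,w_{i'j}\qquad\text{if } x_i,y_j\in T_p \text{ and } x_{i'},y_{j'}\in T_q.\tag{3.7}$$
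We may assume that the left side is positive. Let $u<v$ be the numbers $x_i,y_j$ in increasing order, and let $u'<v'$ be $x_{i'},y_{j'}$ in increasing order.

The product $|x_i-y_{j'}|\,|x_{i'}-y_j|$ equals either $(u'-u)(v'-v)$ or $(u'-v)(v'-u)$. By (3.5) it is at least the latter. Hence (3.6) and the monotonicity of $L$ give
$$|x_i-y_j|\,|x_{i'}-y_{j'}|\le(e^{L_{pq}}-1)\,|x_i-y_{j'}|\,|x_{i'}-y_j|.$$
Multiplication by $h_{ij}h_{i'j'}\le\kappa\,h_{ij'}h_{i'j}$ proves (3.7).

Summing (3.7) over all four indices and using (3.4), we obtain
$$\eta^2\le\kappa\,(e^{L_{pq}}-1)\,W(T_p,T_q)\,W(T_q,T_p).$$
With $\psi(z):=(e^z-1)^{-1/2}$, the inequality of arithmetic and geometric means yields
$$W(T_p,T_q)+W(T_q,T_p)\ge2\eta\,\kappa^{-1/2}\,\psi(L_{pq}).\tag{3.8}$$

**III.** Put $z_g:=t_{gm}$ for $g=0,\dots,4$. Each of the four intervals $U_g:=(z_{g-1},z_g]$ consists of $m$ cells. Fix $g\in\{1,2\}$ and let $L:=L(U_g,U_{g+2})$.

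If an entry has one level in $U_g$ and the other in $U_{g+2}$, then its interval contains $z_g$. The function $\psi$ is convex on $(0,\infty)$, because $\log(e^z-1)$ is concave. Therefore (2.1), (3.8), Jensen's inequality and the additivity of $L$ give
$$\eta\ \ge\ 2\eta\,\kappa^{-1/2}\sum_{T_p\subseteq U_g}\ \sum_{T_q\subseteq U_{g+2}}\psi(L_{pq})\ \ge\ 2\eta\,\kappa^{-1/2}\,m^2\,\psi(L/m^2).$$
This says $e^{L/m^2}-1\ge4m^4/\kappa$. By Bernoulli's inequality,
$$e^L-1\ge m^2\big(e^{L/m^2}-1\big)\ge4m^6/\kappa.$$
Multiply the inequalities for $g=1$ and $g=2$, and insert (3.6) with $z_0=0$. The result is
$$\Big(\frac{4m^6}{\kappa}\Big)^2\le\frac{z_1(z_3-z_2)}{(z_2-z_1)z_3}\cdot\frac{(z_2-z_1)(z_4-z_3)}{(z_3-z_2)(z_4-z_1)}\le\frac{z_1}{z_3}.\tag{3.9}$$

**IV.** The normalization of $B$ and $B'$ bounds $z_1/z_3$. For $m<p\le3m$ put $\tau_p:=\log(t_p/t_{p-1})$. If $x_i,y_j\in T_p$, then
$$w_{ij}=(b_{ij}+b'_{ij})\tanh\frac{|\log(x_i/y_j)|}{2}\le\tau_p\,\frac{b_{ij}+b'_{ij}}2.$$
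By (3.4), the matrix $(B+B')/2$ has mass at least $\eta/\tau_p$ on these entries. Different cells involve different entries, and the total mass is $1$. Hence $\sum_{p=m+1}^{3m}1/\tau_p\le1/\eta$. The Cauchy–Schwarz inequality now gives
$$\log\frac{z_3}{z_1}=\sum_{p=m+1}^{3m}\tau_p\ge(2m)^2\eta.$$
Together with (3.9), this proves (3.3).

**V.** Let $s:=2m^2\eta/3$. Taking cube roots in (3.3) shows $m^2e^s\le\kappa^{1/3}$. Thus
$$e^s-1\le se^s\le\kappa^{1/3}\eta,$$
and consequently
$$m\eta=\sqrt{\tfrac32s\eta}\le\sqrt{\tfrac32\,\eta\log(1+\kappa^{1/3}\eta)}.$$
Since $\|B'-B\|_1<12\eta(m+1)$ and $12\sqrt{3/2}<15$, inequality (3.2) follows. □

*Proof of Theorem 3.1.* Step I gives the upper bound, steps II and III give the lower bound, and step IV treats the Lipschitz constant.

**I.** Clearly $\omega\le2$, and $\omega\le2d\eta$ by Theorem 2.2 (i). For $\eta\le1$ we have $\log(1+\kappa^{1/3}\eta)\ge\eta\log2$. The right side of (3.2) is increasing in $\eta$, and $12/\sqrt{\log2}+15<30$. Hence $\omega\le30\Phi$.

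**II.** Let $n:=\lfloor\Phi/(2\eta)\rfloor$. If $n=0$, take all $a_{ij}=1$, $c'=c$ and $\|r'-r\|_1=\eta$. The two limits are $((r_ic_j))$ and $((r'_ic_j))$. Their distance is $\eta>\Phi/2$.

Now let $n\ge1$ and $y:=n^2\eta$. The definitions of $n$ and $\Phi$ give
$$\Phi/4\le n\eta\le\tfrac12,\qquad n+1\le d,\qquad y\le\tfrac14\log(1+\kappa^{1/3}\eta).$$
Thus $2ye^y\le e^{2y}-1\le\kappa^{1/3}\eta$, that is, $2n^2e^y\le\kappa^{1/3}$.

Put $\delta:=\kappa^{-1/2}$ and define $\theta>0$ by $\tanh\theta=n\eta/2$. Since $\tanh\theta\le\frac14$, we have $\theta\le\frac32\tanh\theta$, so $2n\theta\le\frac32y$. It follows that
$$2\delta n^3e^{2n\theta}\le\delta\,(2n^2e^y)^{3/2}\le1.\tag{3.10}$$

**III.** For this step, index the rows by $i=0,\dots,n$ and the columns by $j=1,\dots,n$. Put $g_{ij}:=2i-2j+1$, so that $|g_{ij}|<2n$. The $2n$ entries with $|g_{ij}|=1$ form a path from row $0$ to row $n$. Set $a_{ij}=1$ on the path and $a_{ij}=\delta$ at the other $n(n-1)$ entries. Then $\kappa(A)\le\delta^{-2}=\kappa$.

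Define two scalings of $A$ by
$$b^\pm_{ij}:=a_{ij}\,e^{\pm\theta g_{ij}}/N,\qquad N:=\sum_{i,j}a_{ij}\,e^{\theta g_{ij}}.$$
The reflection $(i,j)\mapsto(n-i,\,n+1-j)$ preserves $A$ and changes the sign of $g_{ij}$. So both scalings have total mass $1$. By (3.10) we have $2n\cosh\theta\le N\le3n\cosh\theta$. The number $\sigma:=2\sinh(\theta)/N$ therefore satisfies
$$\eta/3\le\sigma\le\eta/2.$$

Along the path, the entries of $B^+-B^-$ alternate between $-\sigma$ and $\sigma$. They cancel in every column, and in every row except the first and the last. Off the path, we use $\sinh(2n\theta)\le2n\,e^{2n\theta}\sinh\theta$. By (3.10), the absolute values of these entries sum to at most $2\delta n^3e^{2n\theta}\sigma\le\sigma$. Consequently,
$$\eta(B^+,B^-)\le2\sigma\le\eta,\qquad\|B^+-B^-\|_1\ge2n\sigma\ge\tfrac23\,n\eta\ge\Phi/6.$$

Finally, split rows and columns of $A$, $B^+$ and $B^-$ into equal parts until the size is $k\times\ell$. This changes neither $\kappa(A)$ nor the two distances. Each of $B^\pm$ is the IPF limit for its own marginals, so (3.1) is proved.

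**IV.** We have $\Phi/\eta\le\min\{d,\kappa^{1/6}\}$, with equality in the limit $\eta\to0$. For marginals at distance greater than $1$, the trivial bound $2$ suffices. This gives the statement on the Lipschitz constant. □

**Remark 3.3.** In our notation, the Lipschitz constant of [4, Proposition 5] is
$$3\kappa^2-1+\frac{\kappa-1}{1-\tanh(\frac14\log\kappa)}.$$
Theorem 3.1 lowers the exponent from $2$ to $1/6$ and shows that it cannot be lowered further. It also locates the passage from linear to square-root behavior: for matrices of unrestricted size, it occurs at $\eta$ of order $\kappa^{-1/3}$. ◇

The matrix may vary along with the marginals. The entropy argument for this is that of Eckstein and Nutz [7, Proposition 3.12].

**Corollary 3.4** (Varying matrix and marginals). *In the setting of Theorem 3.1, let $A,A'$ be positive with $\kappa(A)\le\kappa$, and let the probability marginals satisfy $\frac12(\|c'-c\|_1+\|r'-r\|_1)\le\eta$. Then*
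$$\|B^*(A',c',r')-B^*(A,c,r)\|_1\le30\,\Phi+\max_{i,j}\big|\log(a'_{ij}/a_{ij})\big|.$$

*Proof.* Let $B=B^*(A,c',r')$ and $B'=B^*(A',c',r')$. Pinsker's inequality, applied in both directions, gives
$$\|B'-B\|_1^2\le\sum_{i,j}(b'_{ij}-b_{ij})\log\frac{b'_{ij}}{b_{ij}}=\sum_{i,j}(b'_{ij}-b_{ij})\log\frac{a'_{ij}}{a_{ij}}.$$
The multipliers cancel here because $B$ and $B'$ have the same marginals. Hence $\|B'-B\|_1\le\max_{i,j}|\log(a'_{ij}/a_{ij})|$. Now apply (3.1) and the triangle inequality. □

Since (3.2) does not involve the size of the matrix, it carries over to the general spaces considered in [4] and [7]. For measures, $\|\cdot\|_1$ denotes the $L_1$-norm of the density.

**Corollary 3.5** (General kernels). *Let $(X,\mu)$ and $(Y,\nu)$ be probability spaces. Let $K:X\times Y\to(0,\infty)$ be measurable with*
$$K(x,y)K(x',y')\le\kappa\,K(x,y')K(x',y)\quad\text{for all } x,x',y,y'.$$
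*Let $\pi,\pi'$ be probability measures with $\mu\otimes\nu$-densities $\alpha(x)K(x,y)\beta(y)$ and $\alpha'(x)K(x,y)\beta'(y)$, where the four factors are nonnegative and measurable. Let $\eta$ be half the sum of the $L_1$-distances of their marginals. Then $\|\pi'-\pi\|_1$ obeys the bound (3.2), and $\|\pi'-\pi\|_1\le30\,\kappa^{1/6}\eta$.*

*Proof.* Fix $(x_0,y_0)$ and replace $K(x,y)$ by
$$\frac{K(x,y)\,K(x_0,y_0)}{K(x,y_0)\,K(x_0,y)},$$
adjusting the factors accordingly. Then $\kappa^{-1}\le K\le\kappa$, and the four factors are integrable by Tonelli's theorem. Approximating them in $L_1$ by positive simple functions and renormalizing approximates $\pi$ and $\pi'$ in $L_1$. So we may assume that the factors are positive and constant on the cells of finite partitions $(X_i)$ and $(Y_j)$ into sets of positive measure.

Put $a_{ij}:=\int_{X_i\times Y_j}K\,\mathrm d(\mu\otimes\nu)$. Integrating the hypothesis gives $\kappa(A)\le\kappa$. The matrices with entries $b_{ij}=\pi(X_i\times Y_j)$ and $b'_{ij}=\pi'(X_i\times Y_j)$ are scalings of $A$, and $\eta(B,B')\le\eta$. Since $\mathrm d\pi'/\mathrm d\pi$ is constant on each rectangle, $\|\pi'-\pi\|_1=\|B'-B\|_1$. Lemma 3.2 gives the first claim. The second follows as in steps I and IV of the proof of Theorem 3.1. □

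**Remark 3.6.** The entropic optimal transport plans for a bounded cost $g$ and regularization $\varepsilon$ have the above form with $K=e^{-g/\varepsilon}$ (see [4, Proposition 1]). Here $\mu$ and $\nu$ may be taken as the averages of the marginals being compared. With $\operatorname{osc}g=\sup g-\inf g$, we obtain the Lipschitz constant
$$30\exp\big(\operatorname{osc}g/(3\varepsilon)\big).$$
The matrices in our lower bound have entries in $\{1,\kappa^{-1/2}\}$. Hence this constant is optimal, up to an absolute factor, over the class of all costs with a given bound on the oscillation. ◇

## 4 Arbitrary fitting problems with varying input

A *fitting problem* $(A,c,r)$ consists of a nonnegative matrix without zero rows or columns and of two positive vectors, whose totals may differ. Starting from $A(0)=A$, odd steps of the IPF procedure scale the rows to the sums $r$, and even steps scale the columns to the sums $c$. The sequence $(A(t))$ converges exactly when $\mathcal M_A(c,r)\ne\emptyset$. As in [8], the problem is then called a *limit fitting problem*.

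The *even-step limit*
$$Q(A,c,r):=\lim_{t\to\infty}A(2t)$$
always exists, by an earlier theorem of Gietl and Reffel (see [8, Section 5]). Its block structure was described by Aas [1]. We use the following characterization.

**Theorem 4.1** (Even-step limit). *For every fitting problem, the row sum vector $s$ of $Q(A,c,r)$ minimizes $\sum_i(s_i\log(s_i/r_i)-s_i+r_i)$ among the row sum vectors of all nonnegative matrices $B\ll A$ with column sums $c$. Moreover, $Q(A,c,r)$ is the I-projection of $A$ on $\mathcal M_A(c,s)$.*

*Proof.* See Baradat and Ventre [2, Theorem 11]. □

Let $Q\ll A$ be nonnegative with column sums $c$. Put
$$\lambda_i:=q_{i+}/r_i,\qquad\mu_j:=\min\{\lambda_i\mid a_{ij}>0\},\qquad\Lambda:=\max_i\lambda_i.$$
We call $Q$ *balanced* for $(A,c,r)$ if all $\lambda_i$ are positive and
$$q_{ij}>0\ \Longrightarrow\ \lambda_i=\mu_j.\tag{4.1}$$

The even-step limit is balanced. Indeed, let $q_{ij}>0$ and $a_{hj}>0$. Moving mass from $(i,j)$ to $(h,j)$ changes the objective of Theorem 4.1 at the rate $\log\lambda_h-\log\lambda_i$, where $\log 0=-\infty$. Hence $\lambda_h\ge\lambda_i>0$. Every row $h$ occurs in such a configuration.

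**Lemma 4.2** (Comparison of row sums). *Let $Q$ and $Q'$ be balanced for $(A,c,r)$ and $(A,c',r')$, respectively, with $c_+=c'_+$. Then their row sum vectors $s,s'$ satisfy*
$$\|s'-s\|_1\le\|c'-c\|_1+2\Lambda\|r'-r\|_1.$$

*Proof.* Let $I=\{i\mid\lambda'_i>\lambda_i\}$ and $J=\{j\mid\mu'_j>\mu_j\}$.

If $i\in I$ and $q'_{ij}>0$, then $\mu'_j=\lambda'_i>\lambda_i\ge\mu_j$, so $j\in J$. Hence $s'_I\le c'_J$. If $j\in J$ and $q_{ij}>0$, then $\lambda_i=\mu_j<\mu'_j\le\lambda'_i$, so $i\in I$. Hence $c_J\le s_I$. Together,
$$s'_I-s_I\le c'_J-c_J\le\tfrac12\|c'-c\|_1.$$

For $i\in I$ we have $s_i-s'_i\le\lambda_i(r_i-r'_i)$, and therefore
$$\max\{s'_i-s_i,0\}\le s'_i-s_i+\Lambda|r'_i-r_i|.$$
For $i\notin I$ we have $s'_i-s_i\le\lambda_i(r'_i-r_i)\le\Lambda|r'_i-r_i|$. Since $s_+=s'_+$, summation gives
$$\tfrac12\|s'-s\|_1=\sum_i\max\{s'_i-s_i,0\}\le\tfrac12\|c'-c\|_1+\Lambda\|r'-r\|_1.\qquad\square$$

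**Theorem 4.3** (Continuity of the even-step limit). *Let $(A,c,r)$ be a fitting problem, and let $\lambda_i,\mu_j,\Lambda$ belong to $Q=Q(A,c,r)$.*

*(i) If $c,r,c',r'$ are positive probability vectors, then*
$$\|Q(A,c',r')-Q\|_1\le2d\,\big(\|c'-c\|_1+\Lambda\|r'-r\|_1\big).$$

*(ii) Let the fitting problems $(A^n,c^n,r^n)$ converge to $(A,c,r)$. Then $Q(A^n,c^n,r^n)\to Q$ if and only if, for all sufficiently large $n$ and all $(i,j)$,*
$$a^n_{ij}>0\ \Longrightarrow\ \lambda_i\ge\mu_j.\tag{4.2}$$

*(iii) The even-step limit, as a function on the set of all fitting problems, is continuous at $(A,c,r)$ if and only if $(A,c/c_+,r/r_+)$ is a limit fitting problem.*

*Proof.* (i) By Theorem 4.1, both matrices are I-projections of $A$. By Lemma 4.2, the distance $\eta$ of their marginals is at most $\|c'-c\|_1+\Lambda\|r'-r\|_1$. Now apply Theorem 2.2 (i).

(ii) The definition of the procedure gives $Q(A,\alpha c,\beta r)=\alpha\,Q(A,c,r)$ for $\alpha,\beta>0$, and (4.2) is unaffected by this rescaling. We may thus assume that all marginals are probability vectors. Write $Q^n=Q(A^n,c^n,r^n)$.

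Suppose (4.2) holds. For large $n$ we have $Q\ll A\ll A^n$, and (4.1) and (4.2) show that $Q$ is balanced for $(A^n,c,r)$. By Lemma 4.2, the matrix $Q(A^n,c,r)$ has the same row sums $s$ as $Q$, and hence the same value $\Lambda$. Statement (i) therefore gives $\|Q^n-Q(A^n,c,r)\|_1\to0$. Furthermore, $Q(A^n,c,r)$ is the I-projection of $A^n$ on $\mathcal M_{A^n}(c,s)$. It converges to $Q$ by Theorem 2.2 (ii).

Conversely, suppose $Q^n\to Q$, so that $\lambda^n\to\lambda$. Let $a^n_{ij}>0$ for infinitely many $n$, and choose $h$ with $q_{hj}>0$. For large $n$ we have $q^n_{hj}>0$, so (4.1) gives $\lambda^n_h\le\lambda^n_i$ infinitely often. In the limit, $\mu_j=\lambda_h\le\lambda_i$. As there are finitely many entries, (4.2) follows.

(iii) The approximating matrices $A^n$ may be chosen positive. By (ii), continuity is therefore equivalent to $\lambda_i\ge\mu_j$ for all $i$ and $j$. Every $\lambda_h$ equals some $\mu_j$, by (4.1). So this condition says that $\lambda$ is constant, that is, $s=(c_+/r_+)\,r$.

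If this holds, then $Q/c_+\in\mathcal M_A(c/c_+,r/r_+)$. Conversely, if this set is nonempty, then $(c_+/r_+)\,r$ is an admissible row sum vector in Theorem 4.1. By Jensen's inequality it is the unique minimizer among all vectors with total $c_+$, so it equals $s$. □

**Remark 4.4.** Condition (4.2) holds automatically in two cases. The first is that $(A,c,r)$ is a limit fitting problem, since then all $\lambda_i$ and $\mu_j$ equal $1$. Thus [8, Theorem 4.2 (ii)] remains true without connectedness, directness, equal zero patterns or equal totals, provided the even-step limit is used for those approximating problems that diverge.

The second case is $A^n\ll A$. In particular, for fixed $A$ the even-step limit is continuous in the marginals everywhere. These two cases cover all four questions of [8, Section 5]. The odd-step limit has entries $q_{ij}/\lambda_i$, so it converges in these cases as well. ◇

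**Example 4.5.** The factor $\Lambda$ in Theorem 4.3 (i) cannot be omitted. For $0<\gamma\le\frac14$ let
$$A=\begin{pmatrix}1&0\\1&0\\0&1\end{pmatrix},\quad c=c'=\big(\tfrac12,\tfrac12\big),\quad r=(\gamma,\gamma,1-2\gamma),\quad r'=\big(\tfrac\gamma2,\tfrac{3\gamma}2,1-2\gamma\big).$$
The nonzero entries of the two even-step limits are $(\frac14,\frac14,\frac12)$ and $(\frac18,\frac38,\frac12)$. Their distance is $\frac14=\Lambda\|r'-r\|_1$, although $\|r'-r\|_1=\gamma$ can be arbitrarily small. ◇

## 5 Conclusion and perspectives

For positive matrices and probability marginals, Theorem 3.1 gives the worst-case modulus of continuity of the IPF limit up to absolute constants. For general fitting problems, Theorem 4.3 gives a necessary and sufficient condition for continuity of the even-step limit.

We have not optimized the constants $1/6$ and $30$. It remains open whether the best dimension-free Lipschitz constant, divided by $\kappa^{1/6}$, converges as $\kappa\to\infty$. One may also ask for the analogue of Theorem 3.1 for tables with three or more prescribed marginals. There the difference of two fits is no longer a flow on a graph, and Lemma 2.1 does not apply.
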